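\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathsf K}
\newcommand{\Px}{\mathsf P}
\newcommand{\G}{\mathsf G}
\newcommand{\Q}{\mathsf Q}
\newcommand{\Sg}{\mathsf S}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{On the bias of Plug \& Play stochastic gradient descent\\ on large images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug \& Play stochastic gradient descent (PnP-SGD) seeks a maximum-a-posteriori (MAP) estimate using a denoiser that only approximates the optimal one, and is in general not a gradient. We determine how much log-posterior per pixel can be lost to a per-pixel score error $M$, uniformly in the image size and for local denoisers. If the denoiser is a gradient, the loss is of order $M$. Otherwise, with the best constant temperature for the injected noise, the worst-case loss is of exact order $\sqrt{\log\log(1/M)/\log(1/M)}$. The matching lower bound lets the Lipschitz constant of the score grow like $\sqrt{\log(1/M)}$, and the loss remains logarithmic when that constant is fixed. With vanishing noise, as in the original algorithm, the loss need not tend to zero with $M$ at all. An error that is confined to two pixels and exponentially small in the image size can drive PnP-SGD away from the MAP estimate, at a constant cost per pixel. A correction based on the same denoiser restores the optimal order $M$.
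\end{abstract}

\section{Introduction}

In Bayesian imaging, an unknown image $x$ with $d$ pixels is inferred from data $y$ through a likelihood $\exp[-F(x)]$ and a prior density $p$. When $p$ is known only through examples, it is convenient to work with its convolution $p_\varepsilon$ with a Gaussian kernel of variance $\varepsilon$. With $U_\varepsilon=-\log p_\varepsilon$ and a regularisation weight $\alpha>0$, MAP estimation then amounts to minimising
\[
\En(x)=F(x)+\alpha U_\varepsilon(x).
\]

\paragraph{Computation of the MAP solution.}
Tweedie's identity \cite{efron} reads $\nabla U_\varepsilon=(\Id-D^\star_\varepsilon)/\varepsilon$, where $D^\star_\varepsilon$ is the minimum mean square error (MMSE) denoiser for $p$. Substituting an available denoiser $D_\varepsilon$ turns $-\nabla\En$ into the drift
\[
b=-\nabla F+\alpha(D_\varepsilon-\Id)/\varepsilon .
\]
Laumont, De Bortoli, Almansa, Delon, Durmus and Pereyra \cite{laumont} analyse the recursion
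\begin{equation}\label{eq:sgd}
X_{k+1}=X_k+\delta_k b(X_k)+\delta_kZ_{k+1},
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors, $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$. The noise is there to help the iterates leave poor local minima. Its temperature is $\delta_k/2$, which vanishes along the iterations. We also consider the version in which the temperature $T>0$ is a free parameter,
\begin{equation}\label{eq:sgdT}
X_{k+1}=\Pi_\K\big(X_k+\delta_kb(X_k)+\sqrt{2T\delta_k}\,Z_{k+1}\big),
\end{equation}
where $\Pi_\K$ projects each pixel onto its admissible range. With the exact denoiser, the limit law of \eqref{eq:sgdT} concentrates on the global minimisers of $\En$ as $T\to0$.

\paragraph{Inexact denoisers.}
The Plug \& Play (PnP) approach rests on the belief that a denoiser close to $D^\star_\varepsilon$ is almost as good as $D^\star_\varepsilon$. The main result of \cite{laumont} supports this belief. If the denoiser error is at most $M$, then bounded runs of \eqref{eq:sgd} end up within $CM^r$ of the critical points of $\En$. However, $C$ and $r$ depend on the model, and hence on $d$, in an unknown way, and the quality of these critical points is not assessed. Since one convolutional denoiser is applied to images of all sizes, the relevant question is the following. \emph{How much log-posterior per pixel can a small error per pixel cost, uniformly in the size of the image?}

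\paragraph{Contributions.}
We answer this question for local drifts. Let $M$ bound the root mean square error of $b$ per pixel, and put
\[
\omega(M)=\sqrt{\frac{\log\log(1/M)}{\log(1/M)}} .
\]
The worst-case long-run value of $(\En(X_k)-\min\En)/d$ has the following orders.
\begin{center}
\begin{tabular}{|l|l|c|l|}
\hline
Denoiser & Noise & Loss per pixel & \\
\hline
gradient, or corrected by \eqref{eq:corr} & $T\to0$ & $M$ & Proposition~\ref{prop:grad}\\
general & best constant $T$ & $\omega(M)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
general & $T\to0$, or scheme \eqref{eq:sgd} & $1$ & Theorems~\ref{thm:lower} and~\ref{thm:sgd}\\
\hline
\end{tabular}
\end{center}
The two bounds in the second line match when the admissible Lipschitz constant of $b$ lies between $1/\omega(M)$ and $M^{-1/8}$. For a fixed Lipschitz constant we obtain a loss between $\omega(M)^2$ and $\omega(M)$.

Thus PnP-SGD with a local denoiser admits a guarantee relative to the \emph{global} optimum, without convexity and uniformly in the image size, but only if the temperature is kept away from zero. No bound of the form $CM^r$ holds uniformly in the image size, at any temperature. To guarantee a loss $\Delta$ per pixel, a gradient denoiser needs an error of order $\Delta$, whereas a general one needs $\log(1/M)$ to be of order $\Delta^{-2}\log(1/\Delta)$.

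The lower bounds come from a Markov random field prior that behaves like a train of gears. Each gear halves the speed of the previous one and doubles its torque, so that an exponentially small rotational error moves a macroscopic load. Rigid gears made of blocks of pixels resist the noise up to a temperature of the same order as the one used in the upper bound.

Section~\ref{sec:survey} reviews earlier work. Section~\ref{sec:analysis} gives the framework and the upper bounds, and Section~\ref{sec:worst} constructs the worst-case models.

\section{A survey of Plug \& Play methods with inexact denoisers}\label{sec:survey}

\subsection{Guarantees based on fixed points and stationarity}

PnP methods originate in \cite{venkat}. Under contraction assumptions they converge to fixed points \cite{ryu}, which need not optimise anything, because common denoisers have non-symmetric Jacobians \cite{reehorst}. This has motivated denoisers that are gradients by construction \cite{cohen,gs}. For exact MMSE denoisers and log-concave priors, Pesme \emph{et al.} \cite{pesme} prove convergence to the MAP estimate. For nonconvex models, Hurault \cite{hurault} proves stationarity of several annealed schemes with gradient denoisers, and leaves open the effect of denoisers that are only approximately gradients.

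The bias bound of \cite{laumont} follows from the theory of Tadi\'c and Doucet \cite{tadic} and the analyticity of $U_\varepsilon$. Mismatched denoisers are also studied in \cite{shoushtari,xu}, where the nonconvex results bound a stationarity residual. Such residuals cannot detect the phenomenon studied here, which is a very slow ascent along a very long path.

\subsection{Guarantees based on Langevin dynamics}

For $T=1$, \eqref{eq:sgdT} is a form of the PnP Langevin algorithm of \cite{ula}, whose bias bounds also have model-dependent constants. Cao \emph{et al.} \cite{cao} show that Langevin dynamics can fail in high dimension when the score error is small only on average under the target; see also \cite{gu}. In our examples the error is small at every point, and the failure occurs at stationarity.

\paragraph{Origin of the tools.}
The idea that small entropy production forces local equilibrium goes back to the free energy method of Holley and Stroock \cite{holley}, and has recent algorithmic versions \cite{bala,liu}. We combine it with relaxation bounds that are exponential in the perimeter of a block, as in \cite{berger}, and with the shifted partitions of \cite{baker}. These tools need a local potential. Neither $\En$ nor $b$ provides one, and Lemma~\ref{lem:pot} constructs it. Exponentially long valleys obtained by repeated squaring appear in Nesterov's Chebyshev--Rosenbrock function \cite{gurbu}, and weakly driven mechanisms in a heat bath appear in Bennett's Brownian computers \cite{bennett}. Our construction borrows from both.

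\section{PnP-SGD on large images: analysis and upper bounds}\label{sec:analysis}

\subsection{Local models and asymptotic bias}

Let $\Lambda\subset\mathbb Z^2$ be a set of $d$ pixels. Each pixel takes its values in a convex body $\Px\subset\R^q$, for instance an interval for grey levels, a cube for colours, or a disc for complex-valued images. After a translation, $0$ is an interior point of $\Px$. We set $\K=\Px^\Lambda$, and write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of pixels and of images. The data term $F$ is continuously differentiable. We use two assumptions, with $M\in(0,1)$ and $L\geq1$.

\begin{assumption}\label{H1}
For all $x\in\K$, $\|b(x)+\nabla\En(x)\|=(\alpha/\varepsilon)\|D_\varepsilon(x)-D^\star_\varepsilon(x)\|\leq M\sqrt d$.
\end{assumption}

\begin{assumption}\label{H2}
On $\K$, the drift $b$ is $L$-Lipschitz and $\|b\|\leq B\sqrt d$. There is an even function $J:\mathbb Z^2\to\R_+$ with $\sum_k(1+|k|_1)J(k)\leq B$ such that $|b_i(x)-b_i(x')|\leq J(i-j)$ whenever $x,x'\in\K$ differ only at pixel $j$.
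\end{assumption}

H\ref{H1} is the accuracy assumption of \cite{laumont}, normalised per pixel. H\ref{H2} holds with size-independent constants for a Lipschitz convolutional denoiser in denoising, in deblurring with a finite kernel, and in inpainting, where $\Lambda$ is the set of hidden pixels. This only requires the data to have bounded mean square. The prior and $D^\star_\varepsilon$ need not be local. In this section, $C$ and $c$ denote positive constants that depend only on $B$ and $\Px$.

We recall some classical facts. The diffusion $\dd X_t=b(X_t)\dd t+\sqrt{2T}\,\dd W_t$ with normal reflection in $\K$ is well defined \cite{tanaka}. By the heat kernel bounds of \cite{bass}, Girsanov's theorem and Doeblin's criterion, it converges to a unique invariant law $\mu_T$, uniformly in its starting point. The projected Euler scheme approximates it on bounded time intervals \cite{slominski}. Hence, if $\delta_k\to0$ and $\sum_k\delta_k=\infty$, the law of the iterates \eqref{eq:sgdT} tends to $\mu_T$ for every $X_0$. Our object of study is
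\[
\bias(T)=\lim_{k\to\infty}\frac{\E[\En(X_k)]-\min_\K\En}{d}=\frac{\E_{\mu_T}[\En]-\min_\K\En}{d}.
\]
The law $\mu_T$ has a positive continuous density $f\in W^{1,2}(\K)$, which is the weak solution of the stationary Fokker--Planck equation with zero boundary flux (see \cite{droniou}, together with De Giorgi--Nash--Moser regularity). In other words, $w=b-T\nabla\log f$ satisfies
\begin{equation}\label{eq:stat}
\E_{\mu_T}\ps{w}{\nabla\psi}=0\qquad\text{for all }\psi\in W^{1,2}(\K).
\end{equation}
Taking $\psi=V+T\log f$, we obtain for every $V\in C^1(\K)$
\begin{equation}\label{eq:pyth}
\E_{\mu_T}\|w\|^2+\E_{\mu_T}\|\nabla V+T\nabla\log f\|^2=\E_{\mu_T}\|b+\nabla V\|^2 .
\end{equation}

\subsection{Gradient denoisers and a corrected drift}

We start with the elementary benchmark. A drift $b$ of class $C^2$ can be turned into a gradient by the formula of Poincar\'e's lemma,
\begin{equation}\label{eq:corr}
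\tilde b(x)=\nabla_x\int_0^1\ps{b(tx)}{x}\,\dd t=\int_0^1\big[b(tx)+t\,\mathrm Db(tx)^\top x\big]\dd t .
\end{equation}
At a uniformly drawn $t$, the last integrand is an unbiased estimate of $\tilde b(x)$. It costs one forward and one backward pass through the denoiser.

\begin{proposition}\label{prop:grad}
Assume \textup{H\ref{H1}} and \textup{H\ref{H2}}. If $b$ is a gradient, or if $b$ is $C^2$ and is replaced by $\tilde b$ in \eqref{eq:sgdT}, then $\bias(T)\leq C(M+T\log(1/T))$ for all $T\leq1/2$. No method that has access only to $F$ and $D_\varepsilon$ can guarantee a loss smaller than $cM$ per pixel.
\end{proposition}

\begin{proof}
In both cases the drift is $-\nabla V$, where $V(x)=-\int_0^1\ps{b(tx)}{x}\dd t$. Thus $\mu_T\propto e^{-V/T}$, and H\ref{H1} gives $|V-\En+\En(0)|\leq CMd$. Let $\lambda$ be the uniform probability on $\K$ and let $x^\star$ minimise $\En$ on $\K$. Let $\tilde X$ be uniform on $(1-T)x^\star+T\K$, a subset of $\K$ of measure $T^{qd}$. By Jensen's inequality,
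\begin{equation}\label{eq:jensen}
-T\log\int e^{-V/T}\dd\lambda\leq\E[V(\tilde X)]+qdT\log(1/T).
\end{equation}
The left side equals $\E_{\mu_T}[V]+T\KL(\mu_T|\lambda)\geq\E_{\mu_T}[V]$. Since $\|\nabla\En\|\leq C\sqrt d$, we have $\En(\tilde X)\leq\En(x^\star)+CTd$, and the first claim follows.

For the second claim, take one pixel, $\alpha=1$, $F(x)=|x|^2/2$ and $D_\varepsilon=(1+\varepsilon)\Id$, so that $b=0$. Fix a unit vector $u$. Consider two smooth priors with Gaussian tails whose potentials equal $\pm M\ps ux/2-|x|^2/2$ near $\Px$, up to constants. As $\varepsilon\to0$, the corresponding gradients $\nabla\En$ tend to $\pm Mu/2$ uniformly on $\Px$. For small $\varepsilon$, both models satisfy H\ref{H1}, and the two losses add up to at least $cM$ at every point.
\end{proof}

\subsection{General denoisers and global optimality}

Without the correction, $\mu_T$ has no explicit form. We first show that a local field that is close to some gradient is also close to the gradient of a local potential. For $\mathsf A\subset\mathbb Z^2$, let $x_{\mathsf A}$ be the image equal to $x$ on $\mathsf A\cap\Lambda$ and to $0$ elsewhere, and set
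\[
\partial(\mathsf A)=\sum_{i\in\mathsf A\cap\Lambda}\ \sum_{j\in\Lambda\setminus\mathsf A}J(i-j).
\]

\begin{lemma}\label{lem:pot}
Assume \textup{H\ref{H1}} and \textup{H\ref{H2}}. There is $V\in C^1(\K)$ with $\|b+\nabla V\|\leq CLM^{1/4}\sqrt d$ on $\K$ and the following two properties. Each function $x\mapsto V(x_{\{i\}})$ is within $C$ of a linear function. For disjoint sets $\mathsf A_l$ with union $\mathsf A$,
\begin{equation}\label{eq:cut}
\Big|V(x_{\mathsf A})-\sum_lV(x_{\mathsf A_l})\Big|\leq C\sum_l\partial(\mathsf A_l).
\end{equation}
\end{lemma}

\begin{proof}
Fix a probability density $\varrho$ that is the square of a smooth function compactly supported in the interior of $\Px$. Let $Y$ have independent pixels with density $\varrho$, and let $S_j=-\nabla\log\varrho(Y_j)$. The $S_j$ are independent and centred, and $\E|S_j|^2\leq C$. For $\rho=M^{1/4}$, define
\[
g(x)=\E\big[b((1-\rho)x+\rho Y)\big],\qquad V(x)=-\sum_i\int_0^1\ps{g_i(tx)}{x_i}\,\dd t .
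\]
Then $g$ is smooth, $\|g-b\|\leq CL\rho\sqrt d$, and $g$ inherits the bounds $J$ of H\ref{H2}. The $i$th term of $V$ vanishes when $x_i=0$, and it changes by at most $CJ(i-j)$ when a pixel $j\neq i$ is modified. This gives \eqref{eq:cut}. Similarly, $|V(x_{\{i\}})+\ps{g_i(0)}{x_i}|\leq CJ(0)$.

Let $\Omega=\mathrm Dg-\mathrm Dg^\top$. Since $\frac{\dd}{\dd t}[tg(tx)]=g(tx)+t\,\mathrm Dg(tx)x$, we have
\[
\nabla V(x)+g(x)=\int_0^1t\,\Omega(tx)x\,\dd t .
\]
Differentiating the kernel gives
\[
\mathrm Dg(x)=\frac{1-\rho}{\rho}\,\E\big[b((1-\rho)x+\rho Y)S^\top\big].
\]
Conditioning on all pixels of $Y$ except $j$ shows that the blocks of $\Omega$ satisfy $|\Omega_{ij}|\leq CJ(i-j)/\rho$. Next, write $b=-\nabla\En+e$. The average of $\nabla\En$ is a gradient, so it does not contribute to $\Omega$. Bessel's inequality, applied to each coordinate of $e$, then gives $\sum_{i,j}|\Omega_{ij}|^2\leq CM^2d/\rho^2$. Splitting the sum over $j$ at $|i-j|_1=R\geq1$, we get
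\[
|(\Omega x)_i|\leq CR\Big(\sum_j|\Omega_{ij}|^2\Big)^{1/2}+\frac{C}{\rho R},
\qquad\text{hence}\qquad
\|\Omega x\|\leq\frac C\rho\Big(RM+\frac1R\Big)\sqrt d .
\]
The choice $R=M^{-1/2}$ concludes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \textup{H\ref{H1}} and \textup{H\ref{H2}}, with $M\leq c$ and $L\leq M^{-1/8}$. At the temperature $T_M=(\log(1/M)\log\log(1/M))^{-1/2}$,
\[
\bias(T_M)\leq C\,\omega(M).
\]
The constants depend only on $B$ and $\Px$, and in particular not on the image size.
\end{theorem}

\begin{proof}
Let $V$ be given by Lemma~\ref{lem:pot}, so that $\|b+\nabla V\|\leq CM^{1/8}\sqrt d$. Let $T\leq1/2$ and let $\ell$ be a power of two. A square $\Q$ of side $s$ has $\partial(\Q)\leq Bs$, because at most $s|k|_1$ of its points leave it under translation by $k$.

\emph{Step 1: a logarithmic Sobolev inequality on squares.}
We say that $\pi$ has constant $\mathtt C$ if $\KL(\mu|\pi)\leq\mathtt C\,\E_\mu\|\nabla\log(\dd\mu/\dd\pi)\|^2$ for all $\mu$. We use three standard rules \cite[Chapter~5]{bgl}. A $1$-strongly log-concave law on a convex set has constant $1/2$. A product has the largest constant of its factors. Adding a function bounded by $a$ to the log-density multiplies the constant by at most $e^{2a}$.

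For a single pixel, $-V(x_{\{i\}})/T$ is within $C/T$ of a linear function minus $|x_i|^2/2$. The associated law therefore has constant $e^{C/T}$. By \eqref{eq:cut}, cutting a square of side $s$ into four changes $V(x_\Q)$ by at most $Cs$. By induction over $s=2,4,\dots,\ell$, the law proportional to $e^{-V(x_\Q)/T}$ on a square of side $\ell$ has constant $e^{C\ell/T}$. Moreover,
\begin{equation}\label{eq:cut2}
|V(x)-V(x_\Q)-V(x_{\Q^c})|\leq C\partial(\Q)\leq C\ell .
\end{equation}
So the conditional law $\pi_\Q\propto e^{-V/T}$ of the pixels in $\Q$, given all the others, also has constant $e^{C\ell/T}$.

\emph{Step 2: comparison with the minimiser.}
A uniformly shifted partition of $\mathbb Z^2$ into squares of side $\ell$ separates $i$ from $j$ with probability at most $|i-j|_1/\ell$. We may thus fix a partition with $\sum_\Q\partial(\Q)\leq Bd/\ell$. Let $X\sim\mu_T$, let $\mu_\Q$ be the conditional law of its pixels in $\Q$ given the others, and let $\lambda_\Q$ be the uniform law of these pixels. Since $\KL(\mu_\Q|\lambda_\Q)\geq0$,
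\[
\E_{\mu_\Q}[V]\leq T\KL(\mu_\Q|\pi_\Q)-T\log\int e^{-V/T}\dd\lambda_\Q .
\]
We bound the first term by Step~1 and the second as in \eqref{eq:jensen}, with the same $\tilde X$. Using \eqref{eq:cut2} and taking expectations, we obtain
\begin{multline*}
\E[V(X_\Q)]\leq\E[V(\tilde X_\Q)]+C\partial(\Q)+q|\Q\cap\Lambda|\,T\log(1/T)\\
+T^{-1}e^{C\ell/T}\,\E_{\mu_T}\|\nabla_\Q(V+T\log f)\|^2,
\end{multline*}
where $\nabla_\Q$ is the gradient with respect to the pixels in $\Q$. We sum over $\Q$ and use \eqref{eq:cut} and \eqref{eq:pyth}. The oscillation of $V-\En$ on $\K$ is at most $CM^{1/8}d$, and $\En(\tilde X)\leq\min_\K\En+CTd$. Therefore
\[
\bias(T)\leq C\Big(\frac1\ell+T\log\frac1T+M^{1/8}+M^{1/4}e^{C\ell/T}\Big).
\]
Take $T=T_M$, and let $\ell$ be the largest power of two for which $e^{C\ell/T}\leq M^{-1/8}$. It exists when $M$ is small. Both $1/\ell$ and $T\log(1/T)$ are then at most $C\omega(M)$.
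\end{proof}

\section{Worst-case study}\label{sec:worst}

We now show that the exponential loss in this argument is real. Throughout the section, $\Px=\{z\in\mathbb C:|z|\leq2\}$ and $\mathbb C$ is identified with $\R^2$. The inverse problem is Gaussian denoising with $y=0$, that is, $F(z)=\|z\|^2/2$, and $\alpha=1$.

The construction uses four small parameters $\eta,\kappa,\gamma,\nu$. They are fixed in this order, each small enough given the previous ones. Constants denoted by $C$, $c$ or $O(\cdot)$ are absolute and do not depend on these parameters. Constants $C'$ and $c'$ may depend on them, and on nothing else. Finally, $n\geq C'$ and $1\leq\ell\leq\sqrt n$ are integers.

\subsection{Image model}

For $1\leq j\leq2n$, the $j$th \emph{gear} is the set of $N=2\ell^2$ pixels
\[
\G_j=\{(s,\,2t+(j\bmod2)):\ j\ell\leq s<(j+2)\ell,\ 0\leq t<\ell\}.
\]
The gears are disjoint, and their union $\Lambda$ has $d=2nN$ pixels. We view $\G_j$ as a $2\ell\times\ell$ grid in the coordinates $(s,t)$, with edge set $\mathsf E_j$. Let $\mathsf C_j$ be the set of the $N/2$ pairs $(i,i')\in\G_j\times\G_{j+1}$ that share the same $(s,t)$. With $\nu_0=\nu^2/\ell$, define
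\begin{multline*}
\En_0(z)=\sum_j\sum_{\{i,i'\}\in\mathsf E_j}\Big(\sqrt{|z_i-z_{i'}|^2+\nu_0^2}-\nu_0\Big)
+\frac{\kappa}{4\ell}\sum_{i\in\Lambda}(|z_i|^2-1)^2\\
+\frac\gamma\ell\sum_{j<2n}\sum_{(i,i')\in\mathsf C_j}|z_i-z_{i'}^2|^2
+\frac\nu\ell\sum_{j>n}\sum_{i\in\G_j}|z_i-1|^2 .
\end{multline*}
The first term is a smoothed total variation, which keeps each gear nearly constant. The second keeps this constant near the unit circle. The third makes gear $j$ turn twice as fast as gear $j+1$. The fourth is a \emph{load} on the slow half of the train. The only zero of $\En_0$ is the constant image $\mathbf 1$.

\paragraph{Prior.}
Let $\Xi(z)=\chi_0(|z|)z$ act on each pixel, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,3]$ and vanishes beyond $4$. The prior is $p\propto e^{-U}$, with
\begin{equation}\label{eq:prior}
U(z)=\En_0(\Xi z)-\|\Xi z\|^2/2+\|z-\Xi z\|^2 .
\end{equation}
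This is a Markov random field of range $2$. We have $F+U=\En_0$ on $\K$, and $\mathbf 1$ is the unique minimiser of $F+U$ on $\mathbb C^\Lambda$. As before, $\En=F+U_\varepsilon$.

\paragraph{Denoiser.}
We add a small torque on the first gear to the exact MMSE denoiser:
\[
D_\varepsilon=D^\star_\varepsilon+\varepsilon e,\qquad
e_i(z)=\begin{cases}(m/\ell)\,\ii\,\Xi(z_i)&\text{if }i\in\G_1,\\0&\text{otherwise,}\end{cases}
\qquad m=2^{-n/2}.
\]
Thus $b=-\nabla\En+e$, and H\ref{H1} holds with $M=2m$.

\begin{lemma}\label{lem:model}
Let $\varepsilon\leq c'\ell^{-4}$. Then \textup{H\ref{H2}} holds with $B=C'$ and $L=C'\ell$, the denoiser $D_\varepsilon$ is $3$-Lipschitz on $\mathbb C^\Lambda$, and on $\K$,
\begin{equation}\label{eq:smooth}
|\nabla_i\En-\nabla_i\En_0|\leq C'\ell\sqrt\varepsilon\leq\nu^2/\ell\qquad\text{for all }i\in\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\nabla_iU(z)|\leq C(1+|z_i|)$ and $|\nabla_i\nabla_jU|\leq\mathbf J_{ij}:=C'\ell\,1_{|i-j|_1\leq2}$. Let $\pi_x(z)\propto\exp[-U(z)-\|z-x\|^2/(2\varepsilon)]$. Then $D^\star_\varepsilon(x)=\E_{\pi_x}[z]$ and $\nabla U_\varepsilon(x)=\E_{\pi_x}[\nabla U]$. Integration by parts gives
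\[
\E_{\pi_x}|z_i-x_i|^2/\varepsilon=2-\E_{\pi_x}\ps{z_i-x_i}{\nabla_iU}.
\]
Hence $\E_{\pi_x}|z_i-x_i|^2\leq C\varepsilon$ for $x\in\K$. This proves \eqref{eq:smooth}, and in particular $|b_i|\leq C$ on $\K$.

The row sums of $\varepsilon\mathbf J$ are at most $C'\varepsilon\ell\leq1/2$. Run the Langevin diffusions for the strongly log-concave laws $\pi_x$ and $\pi_{x'}$ from the same point, with the same Brownian motion. Their difference $\Delta$ satisfies
\[
\tfrac{\dd}{\dd t}|\Delta_i|\leq\big(|x_i-x_i'|-|\Delta_i|\big)/\varepsilon+\sum_j\mathbf J_{ij}|\Delta_j| .
\]
By comparison, $|\Delta_i|\leq\sum_j\sum_{k\geq0}(\varepsilon^k\mathbf J^k)_{ij}|x_j-x_j'|$ at all times. Letting $t\to\infty$ shows that $D^\star_\varepsilon$ is $2$-Lipschitz and that $\nabla U_\varepsilon$ is $C'\ell$-Lipschitz. It also shows that, for $|i-j|_1\geq3$, modifying pixel $j$ within $\Px$ changes $b_i$ by at most
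\[
\frac4\varepsilon\sum_{k\geq|i-j|_1/2}(C'\varepsilon\ell)^k\leq C'\,2^{-|i-j|_1/2},
\]
where we used $k\geq2$ and $\varepsilon\ell^2\leq1$. For $|i-j|_1\leq2$ we use $|b_i|\leq C$.
\end{proof}

From now on, $\varepsilon$ is as in Lemma~\ref{lem:model}.

\subsection{Drift conditions}

Let $0\leq T\leq\nu^2/\ell$. We use the rescaled generator $\A=\ell(\ps b\nabla+T\Delta)$, and set $\tau=\ell T/N=T/(2\ell)\leq\nu^2$. The state of gear $j$ is summarised by
\[
a_j=\frac1N\sum_{i\in\G_j}z_i,\qquad s_j^2=\frac1N\sum_{i\in\G_j}|z_i-a_j|^2,\qquad\tilde s_j=\sqrt{s_j^2+\nu^2},\qquad r_j=|a_j|-1,
\]
and by the angles $\theta_j=\arg a_j$ and $\phi_j=\theta_j-2\theta_{j+1}$, taken modulo $2\pi$. On $\K$ we have $|r_j|\leq1$ and $\tilde s_j\leq3$. Our Lyapunov functions are
\[
\Phi_j=r_j^2+6\tilde s_j\quad(j\leq2n),\qquad
\Psi_j=1-\cos\phi_j+8\sum_{l=j-1}^{j+2}\Phi_l\quad(j<2n).
\]
Terms whose index is out of range are omitted. On $\{\Psi_j\leq2\}$, all the gears involved have $|r_l|\leq1/2$ and $\tilde s_l\leq1/24$, so $\Psi_j$ is smooth there.

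\begin{lemma}\label{lem:drift}
There is an absolute constant $C_1$ such that the following bounds hold on $\K$, away from $\{a_j=0\}$.
\begin{enumerate}
\item[(a)] $\A\Phi_j\leq C_1\gamma$. If $\Phi_j\geq\eta$ and $|a_j|\geq1/2$, then $\A\Phi_j\leq-\kappa\eta/4$.
\item[(b)] If $\Psi_j\leq2$, then $\A\Psi_j\leq2\gamma$. If $0.7\leq\Psi_j\leq1.3$, then $\A\Psi_j\leq-\gamma/4$.
\item[(c)] The outer normal derivative of $\Phi_j$ on $\partial\K$ is nonnegative. So is that of $\Psi_j$ where $\Psi_j\leq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Dispersion of a gear.}
For $i\in\G_j$, we have $\nabla_i\tilde s_j=(z_i-a_j)/(N\tilde s_j)$. Also $\Delta\tilde s_j\leq2/\tilde s_j$. The planar discrete Sobolev inequality, which follows from the isoperimetric inequality in the grid \cite{bollobas}, reads
\[
\sum_{\{i,i'\}\in\mathsf E_j}|z_i-z_{i'}|\geq c\sqrt N\,s_j .
\]
Since $t^2/\sqrt{t^2+\nu_0^2}\geq t-\nu_0$ and $|\mathsf E_j|\leq2N$, the total variation contributes at most $(-cs_j+2\nu^2)/\tilde s_j$ to $\A\tilde s_j$. The rest of each $b_i$ has modulus at most $C\kappa/\ell$, and contributes at most $C\kappa s_j/\tilde s_j$. The Laplacian contributes at most $2\nu^2/\tilde s_j$. For small $\kappa$, there is thus an absolute $c_0>0$ with
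\begin{equation}\label{eq:disp}
\A\tilde s_j\leq-c_0\,s_j/\tilde s_j+4\nu .
\end{equation}

\emph{Motion of the means.}
For a function $\varphi$ of the means, $\A\varphi=\sum_j\ps{\nabla_{a_j}\varphi}{\beta_j}+\tau\Delta_a\varphi$, where $\beta_j=(\ell/N)\sum_{i\in\G_j}b_i$. The total variation cancels in this sum. The load, the torque $e$ and the error \eqref{eq:smooth} contribute $O(\nu)$. Hence
\begin{equation}\label{eq:beta}
\beta_j=-\kappa(|a_j|^2-1)a_j-\frac\gamma2\nabla_{a_j}\sum_l|a_l-a_{l+1}^2|^2+O(\nu+\kappa s_j+\gamma s_{j-1}+\gamma s_{j+1}).
\end{equation}

\emph{Proof of (a).}
We have $\Delta_ar_j^2=4-2/|a_j|\leq4$ and $s_j\leq3s_j/\tilde s_j$. For small $\kappa$, \eqref{eq:disp} and \eqref{eq:beta} give
\begin{equation}\label{eq:phi}
\A\Phi_j\leq-2\kappa|a_j|r_j^2+C\gamma|r_j|-5c_0\,s_j/\tilde s_j+C\nu .
\end{equation}
This is at most $C_1\gamma$. Suppose that $\Phi_j\geq\eta$ and $|a_j|\geq1/2$. If $s_j\geq\nu$, the third term is at most $-3c_0$. Otherwise $r_j^2\geq\eta/2$, and the first term is at most $-\kappa\eta/2$. In both cases $\A\Phi_j\leq-\kappa\eta/4$.

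\emph{Proof of (b).}
The first term of \eqref{eq:beta} is radial and does not move the angles. When all the means have modulus one, the second term gives $\phi_j$ the velocity $-\gamma(5\sin\phi_j-2\sin\phi_{j-1}-2\sin\phi_{j+1})$. Therefore, on $\{\Psi_j\leq2\}$,
\[
\A(1-\cos\phi_j)\leq-\gamma|\sin\phi_j|\,(5|\sin\phi_j|-4)+C\sum_{l=j-1}^{j+2}(\gamma|r_l|+\kappa s_l)+C\nu .
\]
We add eight times \eqref{eq:phi} for each $l$, and use $C\gamma|r_l|\leq\kappa r_l^2+C^2\gamma^2/\kappa$. For small $\gamma/\kappa$ and $\nu/\gamma$, this yields
\[
\A\Psi_j\leq-\gamma|\sin\phi_j|\,(5|\sin\phi_j|-4)-\sum_{l=j-1}^{j+2}\big(\kappa r_l^2+c_0\,s_l/\tilde s_l\big)+\gamma/4 .
\]
The first term never exceeds $\gamma$, which proves the first claim. Now let $0.7\leq\Psi_j\leq1.3$. If $8\sum_l\Phi_l\leq0.1$, then $|\cos\phi_j|\leq0.4$ and the first term is at most $-\gamma/2$. Otherwise some $\Phi_l\geq1/320$, so $s_l\geq\nu$ or $r_l^2\geq1/640$. The sum is then at least $\kappa/640\geq2\gamma$.

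\emph{Proof of (c).}
Let $|z_i|=2$ with $i\in\G_j$, and put $\mathbf n=z_i/2$. Then
\[
N\partial_{\mathbf n}\Phi_j=2r_j\ps{a_j/|a_j|}{\mathbf n}+6\big(2-\ps{a_j}{\mathbf n}\big)/\tilde s_j .
\]
The second term is nonnegative and the first is at least $-2$. The first can be negative only if $|a_j|<1$ or $\ps{a_j}{\mathbf n}<0$. In either case $\ps{a_j}{\mathbf n}\leq1$, so the second term is at least $2$. Finally, on $\{\Psi_j\leq2\}$ and for a boundary pixel in one of the gears involved, the same formula gives $N\partial_{\mathbf n}\Psi_j\geq8(72-1)-4>0$.
\end{proof}

\subsection{Rigidity of the train}

Define the closed set
\[
\Sg=\{z\in\K:\ \Phi_j\leq2\eta\ \text{ and }\ \Psi_j\notin(0.8,1.2)\ \text{ for all }j\}.
\]
We take $64\eta\leq0.1$, so that $|\cos\phi_j|\geq0.1$ on $\Sg$. A gear therefore cannot slip against its neighbour without the image leaving $\Sg$. The next lemma shows that this is exponentially rare.

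\begin{lemma}\label{lem:rigid}
There is $c'>0$ such that $\mu_T(\K\setminus\Sg)\leq32^{-n}$ for all $0<T\leq T_0:=c'\ell/n$.
\end{lemma}

\begin{proof}
We take $c'\leq\nu^2$, so that $T\leq\nu^2/\ell$. Let $\Theta\geq0$ be Lipschitz. Apply \eqref{eq:stat} to a primitive of $\Theta$ composed with $\Phi_j$, and integrate by parts. This is legitimate because $\nabla\Phi_j$ is bounded and belongs to $W^{1,1}$. By Lemma~\ref{lem:drift}(c), the boundary term has a sign, and we get
\begin{equation}\label{eq:test}
\E_{\mu_T}\big[\Theta(\Phi_j)\,\A\Phi_j+\tau\,\Theta'(\Phi_j)\,N\|\nabla\Phi_j\|^2\big]\geq0 .
\end{equation}
The same holds for $\Psi_j$ if $\Theta$ vanishes beyond $1.3$.

\emph{The functions $\Phi_j$.}
Here $N\|\nabla\Phi_j\|^2=4r_j^2+36s_j^2/\tilde s_j^2\leq40$. This quantity is at least $1$ when $|a_j|<1/2$, and in that case $\Phi_j>1/4>2\eta$. Take $\Theta=e^{g/\tau}$, where $g$ is continuous, vanishes on $[0,\eta]$, has slope $\kappa\eta/160$ on $[\eta,2\eta]$, and has slope $-2C_1\gamma$ afterwards. By Lemma~\ref{lem:drift}(a), the integrand of \eqref{eq:test} is at most
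\[
C_1\gamma\ \text{ on }\{\Phi_j<\eta\},\qquad0\ \text{ on }\{\eta<\Phi_j<2\eta\},\qquad-C_1\gamma\,\Theta(\Phi_j)\ \text{ on }\{\Phi_j>2\eta\}.
\]
We have $\Phi_j\leq19$. For small $\gamma$, we also have $g\geq\kappa\eta^2/320$ on $[2\eta,19]$. Therefore
\[
\mu_T(\Phi_j>2\eta)\leq e^{-\kappa\eta^2/(320\tau)}.
\]

\emph{The functions $\Psi_j$.}
On $\{\Psi_j\leq2\}$, we have $N\|\nabla\Psi_j\|^2\leq C_2$ for an absolute $C_2$. Let $g$ be continuous, vanish on $[0,0.7]$, have slope $\gamma/(4C_2)$ on $[0.7,0.8]$, and be constant afterwards. Let $\Theta$ equal $e^{g/\tau}$ on $[0,1.2]$, decrease linearly to $0$ at $1.3$, and vanish afterwards. By Lemma~\ref{lem:drift}(b), the integrand is at most $2\gamma$ on $\{\Psi_j<0.7\}$. It is at most $-\gamma\Theta/4$ on $\{0.8<\Psi_j<1.2\}$, and nonpositive elsewhere. Therefore
\[
\mu_T(0.8<\Psi_j<1.2)\leq8e^{-\gamma/(40C_2\tau)}.
\]
Since $1/\tau\geq2n/c'$, a union bound concludes the proof when $c'$ is small.
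\end{proof}

\subsection{Amplification of the error}

We now show that a train that does not slip must lift its load. Let $u_j=2^{1-j}$, and let $v$ be the vector field that turns the whole train:
\[
v_i(z)=\ii\,u_jz_i\qquad\text{for }i\in\G_j .
\]
It is divergence-free and tangent to $\partial\K$, and $\|v\|\leq C\sqrt N$ on $\K$. Its flow $\mathcal R_t$ is a group of linear isometries, which preserves $F$ and every term of $U$ except the load. Hence $|\ps v{\nabla U}|\leq C2^{-n}N/\ell$ on $\mathbb C^\Lambda$. Gaussian convolution commutes with isometries, that is, $p_\varepsilon\circ\mathcal R_t=(p\circ\mathcal R_t)_\varepsilon$. Differentiating at $t=0$ shows that the bound survives the smoothing:
\begin{equation}\label{eq:sym}
|\ps v{\nabla\En}|\leq C2^{-n}N/\ell .
\end{equation}

\begin{lemma}\label{lem:lift}
Let $\mu$ be a probability on $\K$ with $\mu(\K\setminus\Sg)\leq32^{-n}$. Suppose that a vector field $w$ satisfies
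\[
\E_\mu\ps w{\nabla\psi}=0\ \ \text{for all }\psi\in C^1(\K),\qquad\E_\mu\ps wv=\E_\mu\ps bv,\qquad\E_\mu\|w\|^2\leq\E_\mu\|e\|^2 .
\]
Then $\E_\mu[\En]\geq\En(\mathbf 1)+c\,\nu d/\ell$.
\end{lemma}

\begin{proof}
We have $\ps ev=(m/\ell)\sum_{i\in\G_1}|z_i|^2\geq mN|a_1|^2/\ell$, and $|a_1|$ is close to $1$ on $\Sg$. Since $m=2^{-n/2}$ dominates $2^{-n}$, \eqref{eq:sym} gives $\E_\mu\ps bv\geq mN/(4\ell)$. On the other hand, $\|e\|\leq2m\sqrt N/\ell$. For every $\psi\in C^1(\K)$ we have $\E_\mu\ps bv=\E_\mu\ps w{v-\nabla\psi}$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:far}
\E_\mu\|v-\nabla\psi\|^2\geq N/64 .
\end{equation}
Thus $v$ is far from every gradient in $L^2(\mu)$. We show that this would fail if any single gear stayed near its rest position.

Let $\mathbf G$ be the $(2n-1)\times2n$ matrix given by $(\mathbf G\theta)_j=\theta_j-2\theta_{j+1}$. Its kernel is spanned by $u$. The matrix $\mathbf G\mathbf G^\top$ is tridiagonal with entries $-2,5,-2$, so $\mathbf G\mathbf G^\top\succeq\Id$. Hence $\mathbf G^+=\mathbf G^\top(\mathbf G\mathbf G^\top)^{-1}$ has norm at most $1$, and $\Id-\mathbf G^+\mathbf G=uu^\top/\|u\|^2$. Fix a smooth $2\pi$-periodic function $\chi$ with $\chi(0)=0$ and $\chi'=1$ wherever $|\cos|\geq0.05$. Applying $\chi$ to each coordinate of $\phi$, define the angles
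\[
\xi_k=\theta_k-(\mathbf G^+\chi(\phi))_k\pmod{2\pi}.
\]
On $\Sg$, all the $\chi'(\phi_j)$ equal $1$, so that $\nabla\xi_k=u_k\|u\|^{-2}\sum_ju_j\nabla\theta_j$. Let $\chi_1$ be smooth with values in $[0,1]$, vanish on $[0,1/4]$ and equal $1$ on $[1/2,\infty)$. The function
\[
\psi_k=\frac{N\|u\|^2}{u_k}\,\sin\xi_k\,\prod_j\chi_1(|a_j|)
\]
is smooth, and $\|\nabla\psi_k\|\leq Cn4^n\sqrt N$ on $\K$. On $\Sg$ we have $\nabla\psi_k=\tilde v\cos\xi_k$, where $\tilde v_i=\ii u_ja_j/|a_j|^2$ for $i\in\G_j$. Still on $\Sg$,
\[
\|\tilde v-v\|^2\leq CN\sum_ju_j^2(s_j^2+r_j^2)\leq CN\eta .
\]
From now on, angles are represented in $[-\pi,\pi]$. Inserting $\psi_k$ in \eqref{eq:far} gives
\[
1/64\leq C\big(\eta+\E_\mu[1_\Sg\,\xi_k^2]+n^216^n32^{-n}\big).
\]
For small $\eta$ and large $n$, it follows that $\E_\mu[1_\Sg\,\xi_k^2]\geq c_1$ for every $k$, with $c_1>0$ absolute.

It remains to convert this into energy. On $\Sg$,
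\begin{align*}
\theta_k^2&\leq C|a_k-1|^2\leq\frac CN\sum_{i\in\G_k}|z_i-1|^2,\\
\chi(\phi_j)^2&\leq C|a_j-a_{j+1}^2|^2\leq\frac CN\sum_{(i,i')\in\mathsf C_j}|z_i-z_{i'}^2|^2+C\eta^2 .
\end{align*}
Using $\|\mathbf G^+\|\leq1$ and $\nu\leq\gamma$, we obtain on $\Sg$
\[
\sum_{k>n}\xi_k^2\leq2\sum_{k>n}\theta_k^2+2\sum_j\chi(\phi_j)^2\leq\frac{C\ell}{\nu N}\,\En_0+C\eta^2n .
\]
For small $\eta$, this gives $\E_\mu[\En_0]\geq c\,\nu d/\ell$. By \eqref{eq:smooth}, the oscillation of $\En-\En_0$ on $\K$ is at most $4\nu^2d/\ell$. Since $\En_0(\mathbf 1)=0$ and $\nu$ is small, the lemma follows.
\end{proof}

\subsection{PnP-SGD at constant temperature}

The four parameters are now fixed, so all constants are absolute.

\begin{theorem}\label{thm:lower}
There are absolute constants $B_0,L_0,M_0,c>0$ such that the following holds for all $M\leq M_0$.
\begin{enumerate}
\item[(a)] For each $L\geq L_0$, there is a Gaussian denoising model that satisfies \textup{H\ref{H1}} and \textup{H\ref{H2}} with constants $M,L,B_0$, and for which
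\[
\inf_{T>0}\bias(T)\geq c\min\{\omega(M),\,L\,\omega(M)^2\}.
\]
\item[(b)] There is such a model with $L=L_0$ for which $\bias(T)\geq c$ at every temperature $T\leq c/\log(1/M)$.
\end{enumerate}
In particular, let $B\geq B_0$ and $1/\omega(M)\leq L\leq M^{-1/8}$. Taking the supremum over all models with pixel range $\Px$ that satisfy \textup{H\ref{H1}} and \textup{H\ref{H2}},
\[
\inf_{T>0}\ \sup\ \bias(T)\ \asymp\ \sqrt{\frac{\log\log(1/M)}{\log(1/M)}}\qquad\text{as }M\to0 .
\]
\end{theorem}

\begin{proof}
Let $n=\lceil2\log_2(2/M)\rceil$, so that $2m\leq M$. By Lemma~\ref{lem:model}, the train satisfies H\ref{H2} with constants $B_0$ and $L_0\ell$. Let $T\leq T_0$ and $w=b-T\nabla\log f$. Since $v$ is divergence-free and tangent to $\partial\K$, we have $\int_\K\ps v{\nabla f}=0$. Together with \eqref{eq:stat}, \eqref{eq:pyth} for $V=\En$, and Lemma~\ref{lem:rigid}, this verifies the hypotheses of Lemma~\ref{lem:lift}. Hence
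\begin{equation}\label{eq:cold}
\bias(T)\geq c/\ell\qquad\text{for all }T\leq T_0=c'\ell/n .
\end{equation}
The choice $\ell=1$ proves (b).

For (a), we add pixels that make higher temperatures costly. Let $h=\frac12T_0\log(1/T_0)$. Let $\chi_2$ be smooth and nondecreasing, with $\chi_2(0)=0$ and $\chi_2=1$ on $[1,\infty)$. We adjoin $d$ new pixels, add the term $h\chi_2(|z_i|^2/h)$ to $\En_0$ for each of them, and define the prior by \eqref{eq:prior} again. These terms have bounded first and second derivatives, so the proof of Lemma~\ref{lem:model} is unchanged. The new pixels interact with no others. Thus $\mu_T$ is a product, and the losses of its factors add up.

The factor of a new pixel is proportional to $e^{-\tilde h/T}$, where $\tilde h$ is its term in $\En$. By \eqref{eq:smooth}, we can choose $\varepsilon$ so small that $\tilde h-h\chi_2(|\cdot|^2/h)$ oscillates by at most $T_0$ on $\Px$. For $T\geq T_0$, the probability of $\{|z_i|^2<h\}$ divided by that of its complement is then at most
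\[
\frac{e\,\pi h}{3\pi\,e^{-h/T_0}}\leq\frac{h}{\sqrt{T_0}}\leq1 .
\]
The expected loss of the pixel is therefore at least $h/2-T_0\geq h/4$. As $T_0\leq n^{-1/2}$, we have $h\geq c\,\ell\log n/n$. Combining this with \eqref{eq:cold}, the enlarged model satisfies
\[
\bias(T)\geq c\min\{1/\ell,\ \ell\log n/n\}\qquad\text{for all }T>0 .
\]
The choice $\ell=\lfloor\min\{L/L_0,\sqrt{n/\log n}\}\rfloor$ proves (a). The last claim follows from (a) and Theorem~\ref{thm:upper}.
\end{proof}

Placing independent copies side by side gives examples of arbitrarily large size with the same bias.

\subsection{PnP-SGD with vanishing noise}

We finally return to the scheme \eqref{eq:sgd} of \cite{laumont}. It involves no projection, so each complex pixel may be read as two grey-level pixels. The model below has a Gaussian likelihood and a globally Lipschitz, uniformly accurate denoiser, as required in \cite{laumont}. Its noise level $\varepsilon$ does not depend on the image size.

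\begin{theorem}\label{thm:sgd}
There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $\varepsilon\leq\varepsilon_0$, and consider the train with $\ell=1$ and $d=4n\geq C$ pixels. Its denoiser is $3$-Lipschitz, agrees with $D^\star_\varepsilon$ in all but two output pixels, and satisfies
\[
\sup_{z\in\mathbb C^\Lambda}\|D_\varepsilon(z)-D^\star_\varepsilon(z)\|\leq6\varepsilon\,2^{-d/8}.
\]
Start \eqref{eq:sgd} at $X_0=\mathbf 1$, which is the unique MAP estimate under the true prior, with $\sum_k\delta_k=\infty$. Then, with probability at least $1-Cd\sum_k\delta_k^2$, the iterates are bounded, they do not converge, and
\[
\liminf_{k\to\infty}\frac{\sum_{l\leq k}\delta_l\,\En(X_l)}{\sum_{l\leq k}\delta_l}\geq\En(X_0)+c\,d .
\]
\end{theorem}

\begin{proof}
The claims about the denoiser follow from its definition and Lemma~\ref{lem:model}. We may assume that $\sum_k\delta_k^2<\infty$. Let
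\[
\mathsf O=\{z\in\mathbb C^\Lambda:\ \Phi_j<2\eta\text{ and }\Psi_j<0.8\text{ for all }j\}.
\]
Each gear has two pixels, so $|z_i-a_j|=s_j$. The closure of $\mathsf O$ therefore lies in $\Sg$ and in the interior of $\K$. Let $\zeta_1$ and $\zeta_2$ be smooth nondecreasing functions that rise from $0$ to $1$ on $[\eta,2\eta]$ and on $[0.7,0.8]$ respectively, and are constant elsewhere. Put
\[
W=\sum_j\zeta_1(\Phi_j)+\sum_j\zeta_2(\Psi_j).
\]
Then $W(\mathbf 1)=0$, and $W\geq1$ outside $\mathsf O$. The function $W$ is smooth and its Hessian has norm at most $C$, because each term involves a bounded number of neighbouring pixels. By Lemma~\ref{lem:drift} with $T=0$, we have $\ps b{\nabla W}\leq0$ on $\mathsf O$. As long as $X_k\in\mathsf O$, Taylor's formula gives
\[
\E[W(X_{k+1})\mid X_0,\dots,X_k]\leq W(X_k)+Cd\,\delta_k^2 .
\]
By optional stopping, the iterates leave $\mathsf O$ with probability at most $Cd\sum_k\delta_k^2$.

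We now work on the event that they stay in $\mathsf O$. For $\psi\in C^2$,
\[
\sum_{l\leq k}\delta_l\ps{b}{\nabla\psi}(X_l)=\psi(X_{k+1})-\psi(X_0)-\sum_{l\leq k}\delta_l\ps{\nabla\psi(X_l)}{Z_{l+1}}+R_k,
\]
where $|R_k|$ is at most a constant times $\sum_l\delta_l^2(1+\|Z_{l+1}\|^2)$. The martingale, stopped at the exit from $\mathsf O$, is bounded in $L^2$. The right side is thus almost surely bounded in $k$. We apply this to a countable family that is dense in $C^1(\K)$. Almost surely, every limit point $\mu$ of the empirical measures of $X_0,\dots,X_k$, weighted by the step sizes, is supported in $\Sg$ and satisfies $\E_\mu\ps b{\nabla\psi}=0$ for all $\psi\in C^1(\K)$.

Taking $\psi=\En$ gives $\E_\mu\|b\|^2=\E_\mu\ps be$, and hence $\E_\mu\|b\|^2\leq\E_\mu\|e\|^2$. Lemma~\ref{lem:lift} applies with $w=b$ and proves the lower bound. If the iterates converged, $\mu$ would be a point mass at a zero of $b$ in $\Sg$. This is impossible, since $\ps bv>0$ on $\Sg$ by \eqref{eq:sym}.
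\end{proof}

With the exact denoiser and $\delta_k\leq c$, the descent lemma gives $\E[\En(X_k)]\leq\En(X_0)+Cd\sum_l\delta_l^2$ for the same model. The loss in Theorem~\ref{thm:sgd} is therefore caused by the error of size $2^{-d/8}$.

To conclude, on large images the accuracy of a denoiser and its gradient structure are not interchangeable. A gradient denoiser turns an error $M$ into a loss of order $M$. A general local denoiser turns it into a loss of order $\omega(M)$ in the worst case, and only the injected noise prevents a loss of order one. The examples are designed for this purpose, and we make no claim that trained networks behave in the same way. We have not determined the exact order when the Lipschitz constant of the drift is fixed, nor whether a time-varying temperature can improve on $\omega(M)$.

\begin{thebibliography}{99}
\small
\bibitem{baker} Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM 41 (1994)
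\bibitem{bgl} Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)
\bibitem{bala} Balasubramanian, K., Chewi, S., Erdogdu, M.A., Salim, A., Zhang, S.: Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT (2022)
\bibitem{bass} Bass, R.F., Hsu, P.: Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains. Ann. Probab. 19 (1991)
\bibitem{bennett} Bennett, C.H.: The thermodynamics of computation: a review. Int. J. Theor. Phys. 21 (1982)
\bibitem{berger} Berger, N., Kenyon, C., Mossel, E., Peres, Y.: Glauber dynamics on trees and hyperbolic graphs. Probab. Theory Relat. Fields 131 (2005)
\bibitem{bollobas} Bollob\'as, B., Leader, I.: Edge-isoperimetric inequalities in the grid. Combinatorica 11 (1991)
\bibitem{cao} Cao, D.Y., Chen, A.Y., Sridharan, K., Wu, Y.: On the robustness of Langevin dynamics to score function error. arXiv:2603.11319 (2026)
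\bibitem{cohen} Cohen, R., Blau, Y., Freedman, D., Rivlin, E.: It has potential: gradient-driven denoisers for convergent solutions to inverse problems. NeurIPS (2021)
\bibitem{droniou} Droniou, J., V\'azquez, J.L.: Noncoercive convection--diffusion elliptic problems with Neumann boundary conditions. Calc. Var. Partial Differ. Equ. 34 (2009)
\bibitem{efron} Efron, B.: Tweedie's formula and selection bias. J. Am. Stat. Assoc. 106 (2011)
\bibitem{gu} Gu, A., Tian, K., Yang, H., Zhu, Y.: The tractability landscape of sampling with inexact scores. arXiv:2607.19004 (2026)
\bibitem{gurbu} G\"urb\"uzbalaban, M., Overton, M.L.: On Nesterov's nonsmooth Chebyshev--Rosenbrock functions. Nonlinear Anal. 75 (2012)
\bibitem{holley} Holley, R., Stroock, D.: Diffusions on an infinite dimensional torus. J. Funct. Anal. 42 (1981)
\bibitem{hurault} Hurault, S.: Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393 (2026)
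\bibitem{gs} Hurault, S., Leclaire, A., Papadakis, N.: Gradient step denoiser for convergent plug-and-play. ICLR (2022)
\bibitem{ula} Laumont, R., De Bortoli, V., Almansa, A., Delon, J., Durmus, A., Pereyra, M.: Bayesian imaging using Plug \& Play priors: when Langevin meets Tweedie. SIAM J. Imaging Sci. 15 (2022)
\bibitem{laumont} Laumont, R., De Bortoli, V., Almansa, A., Delon, J., Durmus, A., Pereyra, M.: On Maximum-a-Posteriori estimation with Plug \& Play priors and stochastic gradient descent. arXiv:2201.06133 (2022)
\bibitem{liu} Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., Wu, D.X.: Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849 (2024)
\bibitem{pesme} Pesme, S., Meanti, G., Arbel, M., Mairal, J.: MAP estimation with denoisers: convergence rates and guarantees. arXiv:2507.15397 (2025)
\bibitem{reehorst} Reehorst, E.T., Schniter, P.: Regularization by denoising: clarifications and new interpretations. IEEE Trans. Comput. Imaging 5 (2019)
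\bibitem{ryu} Ryu, E.K., Liu, J., Wang, S., Chen, X., Wang, Z., Yin, W.: Plug-and-play methods provably converge with properly trained denoisers. ICML (2019)
\bibitem{shoushtari} Shoushtari, S., Liu, J., Hu, Y., Kamilov, U.S.: Deep model-based architectures for inverse problems under mismatched priors. IEEE J. Sel. Areas Inf. Theory 3 (2022)
\bibitem{slominski} S{\l}omi\'nski, L.: On approximation of solutions of multidimensional SDE's with reflecting boundary conditions. Stoch. Process. Appl. 50 (1994)
\bibitem{tadic} Tadi\'c, V.B., Doucet, A.: Asymptotic bias of stochastic gradient search. Ann. Appl. Probab. 27 (2017)
\bibitem{tanaka} Tanaka, H.: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. 9 (1979)
\bibitem{venkat} Venkatakrishnan, S.V., Bouman, C.A., Wohlberg, B.: Plug-and-play priors for model based reconstruction. IEEE GlobalSIP (2013)
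\bibitem{xu} Xu, G., Li, J., Tang, J.: A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch. arXiv:2601.09831 (2026)
\end{thebibliography}

\end{document}
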